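# How Bad Is the Worst Local Minimum of t-Logistic Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical risk of $t$-logistic regression can have several local minima, yet in experiments it rarely matters which one is found. We ask how badly the worst stationary point can predict when $m$ examples are drawn from the model, with no assumption on the features or on the size of the $d$ parameters. The answer changes at $t=2$. For $1<t<2$, the worst-case excess classification error is of order exactly $(d/m)^{1-t/2}$, with no logarithmic factor. For $t=2$, all stationary points are consistent, but there is no uniform rate. For $t>2$, there is a fixed distribution on which local minima with constant excess error appear at arbitrarily large sample sizes. The upper bounds hold for any fixed number of classes, and the lower bounds already hold for two.

## 1. Introduction

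In classification we observe examples $(x_1,y_1),\dots,(x_m,y_m)$ and look for a rule that predicts the label of a new input. A probabilistic classifier does this by fitting a model $p_\theta(y|x)$, $\theta\in\mathbb R^d$, through the empirical risk

$$R_{\rm emp}(\theta)=-\frac1m\sum_{i=1}^m\log p_\theta(y_i|x_i).$$

In $t$-logistic regression (Ding and Vishwanathan, 2010; Ding et al., 2013) the model is a $t$-exponential family with $t>1$. Its heavy tails limit the influence of outliers. They also make $R_{\rm emp}$ non-convex, so a solver can only be expected to return a stationary point.

Ding et al. (2013) made two observations about this. With $t=1.5$, random initializations led to similar test errors on all but one of the datasets they tried. On the other hand, their conjecture that the local minimum is unique turned out to be false. Uniqueness, however, is more than a user needs. It would be enough that *every* stationary point predicts well. In this paper we determine when this is so for data drawn from the model. Table 1 gives the answer.

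**Table 1:** Expected excess classification error of the worst stationary point of binary $t$-logistic regression. The lower bounds in the middle column require $d\ge d_0(t)$ and $m\gtrsim d\log d$.

| | Worst case over distributions | Tends to 0 for every fixed distribution? |
|---|---|---|
| $1<t<2$ | $\Theta\big((d/m)^{1-t/2}\big)$ | Yes |
| $t=2$ | $\Theta(1)$ | Yes |
| $t>2$ | $\Theta(1)$ | No |

At $t=1.5$ the rate is $(d/m)^{1/4}$. By contrast, global minimizers achieve $(d/m)^{1/2-\epsilon}$ for every $t>1$ and $\epsilon>0$. The table therefore measures the statistical price of optimizing locally.

The upper bounds rest on a property that Ding et al. used only for optimization, namely that $p_\theta^{1-t}$ is convex in $\theta$. It forces every stationary point to satisfy a global inequality for the likelihood ratio raised to the power $t-1$. That inequality is informative when the power is below one.

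The paper is organized as follows. Section 2 recalls the model and earlier work. Section 3 bounds the error of all stationary points, and Section 4 constructs local minima that match the bounds. Section 5 draws consequences for optimization. The longer proofs are in the appendices.

## 2. Background

In this section we fix notation and then review what is known about stationary points of non-convex risks.

### 2.1 t-Logistic Regression

There are $C\ge2$ labels and a feature map $\Phi(x,y)\in\mathbb R^d$. Throughout,

$$s:=t-1>0,\qquad \exp_t(u)=(1-su)^{-1/s}\quad(u<1/s),$$

and $\log_t$ is the inverse of $\exp_t$. With scores $a_y=\langle\Phi(x,y),\theta\rangle$, the model is $p_\theta(y|x)=\exp_t(a_y-G_t(x;\theta))$, where $G_t$ makes the probabilities sum to one. Equivalently,

$$p_\theta(y|x)^{-s}=1+s\,\big(G_t(x;\theta)-a_y\big).\tag{1}$$

The loss is $l(x,y,\theta)=-\log p_\theta(y|x)$. The *binary model* has $y=\pm1$, $x\in\mathbb R^d$ and $\Phi(x,y)=yx/2$.

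The examples are i.i.d. from a distribution $P$ with conditional probabilities $\eta(y|x)$. We write $Pf$ and $P_mf$ for the population and sample means of $f(x,y)$. We call $P$ *well specified* if $\eta=p_{\theta^*}$ for some $\theta^*$. The distribution of $x$ is always arbitrary.

Let $\mathcal E(\theta)$ be the error probability of the rule $\arg\max_y a_y$ minus the Bayes error, and let

$$H^2(\theta)=\mathbb E_x\sum_y\Big(\sqrt{p_\theta(y|x)}-\sqrt{\eta(y|x)}\Big)^2$$

be the squared Hellinger error. The plug-in inequality and the Cauchy–Schwarz inequality give

$$\mathcal E(\theta)\le\mathbb E_x\|p_\theta(\cdot|x)-\eta(\cdot|x)\|_1\le2H(\theta).\tag{2}$$

We write $\mathcal S_m=\{\theta:\nabla R_{\rm emp}(\theta)=0\}$, and take a supremum over the empty set to be zero. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $t$ and $C$ and may change from line to line.

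### 2.2 Stationary Points of Non-Convex Risks

Ding et al. (2013) proved that the $t$-logistic loss is Bayes-risk consistent, and Amid et al. (2019) developed a variant with two temperatures. Bayes-risk consistency concerns the minimizer of the population risk, so it says nothing about local minima on a sample.

Guarantees for all empirical stationary points have been obtained from restricted strong convexity (Loh and Wainwright, 2015) and from uniform convergence of gradients (Mei et al., 2018; Foster et al., 2018). See also Montanari and Saeed (2026) for high-dimensional asymptotics. The works of Mei et al. and Foster et al. are the closest to ours. They treat well-specified binary models under the square loss, assume sub-Gaussian or bounded features, and have constants that depend on the norm of the parameter. We make no such restrictions, and the threshold at $t=2$ appears once they are removed.

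The Cauchy density is a $t$-exponential density with $t=2$. Reeds (1985) showed that the number of false local maxima of its location likelihood is asymptotically Poisson with mean $1/\pi$. This is an early sign that $t=2$ is special.

Our proofs borrow two general tools. One is the use of a "basic inequality" for likelihood ratios to bound the Hellinger error of a global maximizer (van de Geer, 2000). The other is offset symmetrization (Liang et al., 2015).

## 3. Stationary Points

In this section we derive a basic inequality that holds at every stationary point. We then apply it for $t<2$ and for $t=2$.

### 3.1 A Gradient Identity

**Lemma 3.1** *Fix $(x,y)$ and two parameters $\theta,\theta^\circ$. Write $p_j=p_\theta(j|x)$ and $p^\circ_j=p_{\theta^\circ}(j|x)$. Then*

$$s\,\langle\nabla_\theta l(x,y,\theta),\theta-\theta^\circ\rangle=1-\Big(\frac{p_y}{p^\circ_y}\Big)^{s}+p_y^s\,\frac{\sum_jp_j(p_j/p^\circ_j)^s-1}{\sum_jp_j^t},\tag{3}$$

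*and the last term is nonnegative.*

**Proof** Differentiating (1) and $\sum_jp_j=1$ gives

$$\nabla_\theta l=p_y^s\Big(\sum_jq_j\Phi(x,j)-\Phi(x,y)\Big),$$

where $q_j=p_j^t/\sum_ip_i^t$ is the escort distribution. By (1), $s\langle\Phi(x,j),\theta-\theta^\circ\rangle$ equals $(p_j^\circ)^{-s}-p_j^{-s}$ plus a term that does not depend on $j$. That term cancels on substitution, and (3) follows. Finally, Jensen's inequality gives $\sum_jp_j(p_j^\circ/p_j)^{-s}\ge(\sum_jp_j^\circ)^{-s}=1$. ∎

Dropping the last term of (3) gives the tangent inequality for the convex function $p_\theta^{-s}$. Define the likelihood ratio

$$r_\theta(x,y)=p_\theta(y|x)/\eta(y|x).$$

If $P$ is well specified, averaging (3) over the sample shows that

$$P_m\,r_\theta^{\,s}\ge1\qquad\text{for every }\theta\in\mathcal S_m.\tag{4}$$

### 3.2 The Rate for t < 2

For $s<1$, the population mean $Pr_\theta^s$ is below one unless $p_\theta=\eta$. So (4) can hold far from the truth only through a sampling fluctuation. The ratio $r_\theta$ is unbounded, and the next theorem controls these fluctuations. Its proof is in Appendix A.

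**Theorem 3.2** *Let $t>1$, $0<\sigma<1$, $\tau=\min(\sigma,1-\sigma)$ and $m\ge d$. For every distribution $P$, the variable*

$$W_\sigma=\sup_{\theta\in\mathbb R^d}\Big[P_mr_\theta^\sigma-1+\frac\tau4H^2(\theta)\Big]_+$$

*satisfies $\mathbb EW_\sigma\le K(d/m)^{1-\sigma}$, where $K$ depends only on $\sigma$ and $C$.*

The exponent has a simple meaning. About $d$ examples may carry labels whose true probability is only $d/m$. A model with $d$ parameters may be able to fit all of them, and each then adds about $(m/d)^\sigma/m$ to $P_mr_\theta^\sigma$.

**Theorem 3.3** *Let $1<t<2$, $\tau=\min(t-1,2-t)$ and $m\ge d$. For every $P$, simultaneously for all $\theta$ and $\theta^\circ$,*

$$\frac\tau4H^2(\theta)\le W_s+s\,\langle\nabla R_{\rm emp}(\theta),\theta-\theta^\circ\rangle+P_m\big[p_{\theta^\circ}^{-s}-\eta^{-s}\big]_+.\tag{5}$$

*In particular, if $P$ is well specified, then*

$$\mathbb E\sup_{\theta\in\mathcal S_m}H^2(\theta)\le K\Big(\frac dm\Big)^{2-t},\qquad\mathbb E\sup_{\theta\in\mathcal S_m}\mathcal E(\theta)\le K\Big(\frac dm\Big)^{1-t/2}.\tag{6}$$

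**Proof** Since $p_\theta\le1$, we have $(p_\theta/p_{\theta^\circ})^s\le r_\theta^s+[p_{\theta^\circ}^{-s}-\eta^{-s}]_+$. Insert this in the sample average of (3), and use $1-P_mr_\theta^s\ge\tau H^2(\theta)/4-W_s$. This gives (5). For (6), take $\theta^\circ=\theta^*$ and apply Theorem 3.2, (2) and Jensen's inequality. ∎

Inequality (5) also covers approximately stationary points and approximately correct models.

### 3.3 The Critical Value t = 2

At $s=1$ we have $Pr_\theta=1$ for every $\theta$ in the well-specified case, so (4) no longer separates good parameters from bad ones. The last term of (3) still does. The proof of the following theorem is in Appendix B.

**Theorem 3.4** *Let $t=2$, and let $P$ be fixed and well specified. Then $\sup_{\theta\in\mathcal S_m}H(\theta)\to0$ almost surely as $m\to\infty$.*

## 4. Bad Local Minima

In this section we show that the results of Section 3 cannot be improved, even if only local minima are considered.

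**Theorem 4.1** *For every $t>1$ there are $d_0,K,c>0$ with the following property. If $d\ge d_0$ and $m\ge Kd\log d$, there is a well-specified distribution for the binary model, with bounded features, such that with probability at least $c$ the risk $R_{\rm emp}$ has a local minimum $\hat\theta$ satisfying*

$$\mathcal E(\hat\theta)\ge\begin{cases}c\,(d/m)^{1-t/2}&\text{if }1<t<2,\\ c&\text{if }t\ge2.\end{cases}$$

By (2), both bounds in (6) are therefore sharp. One can take $d_0=7$ for $t=1.5$ and $d_0=5$ for $t\ge2$. The distribution in Theorem 4.1 depends on $m$. For $t=2$ this is unavoidable by Theorem 3.4, but for $t>2$ one distribution is enough.

**Theorem 4.2** *For every $t>2$ there are a dimension $d$, a constant $c>0$ and a well-specified distribution for the binary model such that*

$$\limsup_{m\to\infty}\ \Pr\big(R_{\rm emp}\text{ has a local minimum }\hat\theta\text{ with }\mathcal E(\hat\theta)\ge c\big)\ge1/e.$$

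The proofs are in Appendices C and D. Both constructions use two kinds of inputs. *Near* inputs lie on a sphere around the origin and pull the parameter toward $\theta^*$. *Far* inputs have a large margin $M$ and lie on a cone around $\theta^*$.

As in the example of Long and Servedio (2010), the damage is done by a large-margin example with a flipped label. Here the model itself produces the flip. Among $n$ far examples, about one is flipped when $M\asymp n^{s}$. A hyperplane tangent to the cone can cut off this example and leave the others alone. Close to that hyperplane, the flipped example has a gradient of order $n^s$. This can hold back $n$ near examples of squared norm of order $\min(1,n^{s-1})$.

Two remarks place these minima in context. First, they are caused entirely by sampling. Let $\psi(u)$ be the probability of a label with margin $u$, and put $a=\langle x,\theta\rangle$ and $a^*=\langle x,\theta^*\rangle$. For bounded features,

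$$\langle\nabla\,\mathbb ER_{\rm emp}(\theta),\theta-\theta^*\rangle=\mathbb E\,\frac{\psi'(a)\,(\psi(a)-\psi(a^*))(a-a^*)}{\psi(a)\psi(-a)}.$$

This is positive unless $a=a^*$ almost surely. So the binary population risk has no spurious stationary point for any $t$.

Second, the robustness lemmas of Ding et al. (2013, Section 4.2) bound the gradient of an outlier except when it is orthogonal to $\theta$. For a fixed $\theta$ this exception has probability zero. But a local minimum depends on the sample, and the one in Theorem 4.1 settles almost orthogonally to the outlier.

## 5. Optimization Methods

We now apply Section 3 to three ways of fitting the model. Throughout this section $P$ is well specified and $m\ge d$.

**Global minimization.** Suppose $R_{\rm emp}(\theta)\le R_{\rm emp}(\theta^*)$. Then $P_mr_\theta^\sigma\ge1+\sigma P_m\log r_\theta\ge1$ for *every* $\sigma\in(0,1)$. By Theorem 3.2, the expected excess error of the worst such $\theta$ is at most $K_\sigma(d/m)^{(1-\sigma)/2}$, whatever the value of $t$. This is the nearly parametric behavior expected of maximum likelihood. Stationarity supplies the inequality only at $\sigma=t-1$.

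**Regularization.** At a stationary point of $R_{\rm emp}(\theta)+\frac\lambda2\|\theta\|^2$ we have

$$\langle\nabla R_{\rm emp}(\theta),\theta-\theta^*\rangle=\lambda\langle\theta,\theta^*-\theta\rangle\le\lambda\|\theta^*\|^2/4.$$

For $t<2$, (5) then gives $\tau H^2(\theta)\le4W_s+s\lambda\|\theta^*\|^2$ at all such points.

**The $\zeta$-$\theta$ algorithm.** One round of this algorithm of Ding et al. (2013) passes from $\theta_k$ to a minimizer of the convex function $Q_k(\theta)=P_m(p_{\theta_k}/p_\theta)^s$. Their convergence result gives neither a rate nor a bound on the error of the limit. The following theorem bounds both the number of rounds and the error.

**Theorem 5.1** *Let $1<t<2$, $\epsilon>0$ and $\theta_0=0$, and suppose that $Q_k(\theta_{k+1})\le\inf Q_k+\epsilon$ in every round. Return $\theta_k$ for the first $k$ with $R_{\rm emp}(\theta_k)-R_{\rm emp}(\theta_{k+1})\le\epsilon$. Then $k\le(\log C)/\epsilon$ and*

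$$\mathbb EH^2(\theta_k)\le K\big((d/m)^{2-t}+\epsilon\big).$$

**Proof** The bound on $k$ holds because $R_{\rm emp}(0)=\log C$ and $R_{\rm emp}\ge0$. Using $u\ge1+\log u$,

$$P_mr_{\theta_k}^s=Q_k(\theta^*)\ge Q_k(\theta_{k+1})-\epsilon\ge1-s\big(R_{\rm emp}(\theta_k)-R_{\rm emp}(\theta_{k+1})\big)-\epsilon\ge1-t\epsilon.$$

Hence $\tau H^2(\theta_k)/4\le W_s+t\epsilon$, and Theorem 3.2 applies. ∎

## 6. Conclusion and Discussions

All stationary points of $t$-logistic regression are consistent on every well-specified problem if and only if $t\le2$. They are uniformly consistent if and only if $t<2$, and the exact worst-case rate is then $(d/m)^{1-t/2}$. This gives a reason to keep $t$ below 2. The robust types of Ding et al. (2013) do not detect this threshold, since the loss is of Type I for every $t>1$.

Our lower bounds concern the unregularized risk. They show that bad local minima exist, and not that a particular initialization reaches them. We have not optimized the dependence on $C$. Under substantial label noise from outside the model, the last term of (5) can be large, and we make no claim for that setting.

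## References

E. Amid, M. K. Warmuth, R. Anil, and T. Koren. Robust bi-tempered logistic loss based on Bregman divergences. *NeurIPS*, 2019.

N. Ding and S. V. N. Vishwanathan. t-Logistic regression. *NIPS*, 2010.

N. Ding, S. V. N. Vishwanathan, M. K. Warmuth, and V. Denchev. t-Logistic regression for binary and multiclass classification. Manuscript, 2013.

D. J. Foster, A. Sekhari, and K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.

F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *J. Math. Anal. Appl.*, 361, 2010.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR*, 16, 2015.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

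S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46, 2018.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

J. A. Reeds. Asymptotic number of roots of Cauchy location likelihood equations. *Ann. Statist.*, 13, 1985.

S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Math.*, 33, 1981.

## Appendix A. Proof of Theorem 3.2

The normalizer $G_t$ has no closed form, so we compare $p_\theta$ with the explicit function

$$w_\theta(y|x)=\exp_t\big(a_y-\max_ja_j\big)\in(0,1].$$

**Lemma A.1** *For every $x$, we have $p_\theta\le w_\theta\le Cp_\theta$ and $\|p_\theta-p_{\theta'}\|_1\le2\|w_\theta-w_{\theta'}\|_1$.*

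**Proof** By (1), $p_y^{-s}=w_y^{-s}+b$, where $b=(\max_jp_j)^{-s}-1\in[0,C^s-1]$. Since $w_y^{-s}\ge1$, the first claim follows.

Thus $p_y=\varphi_b(w_y)$ with $\varphi_b(w)=(w^{-s}+b)^{-1/s}$. This function decreases in $b$, and its derivative in $w$ is $(\varphi_b(w)/w)^t\le1$. Let primes refer to $\theta'$, and put $\bar p_y=\varphi_b(w'_y)$. Then $\|\bar p-p\|_1\le\|w'-w\|_1$. All coordinates of $p'-\bar p$ have the same sign, so $\|p'-\bar p\|_1=|1-\sum_y\bar p_y|\le\|p-\bar p\|_1$. ∎

For $0<\omega<1$, the condition $w_\theta(y|x)>\omega$ is the conjunction of the $C-1$ affine inequalities $a_y-a_j>\log_t\omega$, $j\ne y$. As $\theta$ ranges over $\mathbb R^d$, any $n$ strict affine inequalities have at most

$$\sum_{j\le d}\binom nj\le(1+en/d)^d\tag{7}$$

patterns of truth values (Wenocur and Dudley, 1981).

Given an integer $L\ge1$, group together the parameters for which all the numbers $\lceil Lw_\theta(j|x_i)\rceil$ agree. By (7) and Lemma A.1,

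$$\text{there are at most }(1+eC^2Lm/d)^d\text{ groups, and within a group }\max_i\|p_\theta(\cdot|x_i)-p_{\theta'}(\cdot|x_i)\|_1\le2C/L.\tag{8}$$

The next lemma is a form of offset symmetrization (Liang et al., 2015). We write $z_i=(x_i,y_i)$.

**Lemma A.2** *Let $\gamma>0$, and let $\mathcal G$ be a countable class of functions with $|g|\le B$. Suppose that on each sample there are $N$ vectors in $[-B,B]^m$ that approximate every $(g(z_i))_{i\le m}$ to mean absolute error $\delta$. Here $N$ and $\delta$ may depend on the sample. Then*

$$\mathbb E\sup_{g\in\mathcal G}\big[P_mg-Pg-\gamma P_mg^2-\gamma Pg^2\big]\le\frac{\mathbb E\log N}{\gamma m}+2(1+2\gamma B)\,\mathbb E\delta.$$

**Proof** By Jensen's inequality we may replace $P$ by the empirical measure of an independent sample $(z_i')$. Exchanging $z_i$ and $z_i'$ changes the sign of $g(z_i)-g(z_i')$ and preserves $g(z_i)^2+g(z_i')^2$. With independent random signs $\varepsilon_i$, the left side is therefore at most

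$$\frac2m\,\mathbb E\sup_g\sum_i\big(\varepsilon_ig(z_i)-\gamma g(z_i)^2\big).$$

Replacing $g$ by its approximating vector $u$ changes the sum by at most $m(1+2\gamma B)\delta$. For each $u$ we have $\mathbb E_\varepsilon\exp\big(2\gamma\sum_i(\varepsilon_iu_i-\gamma u_i^2)\big)\le1$. So the expected maximum over $N$ vectors is at most $(\log N)/(2\gamma)$. ∎

**Proof of Theorem 3.2** By continuity we may restrict $\theta$ to $\mathbb Q^d$. We use the refined Young inequality (Kittaneh and Manasrah, 2010),

$$p^\sigma\eta^{1-\sigma}\le\sigma p+(1-\sigma)\eta-\tau(\sqrt p-\sqrt\eta)^2.$$

For $\sigma\le1/2$ this is the weighted AM–GM inequality for $\eta$ and $\sqrt{p\eta}$, and the other case is symmetric. Summing over the labels gives the first of the following bounds, and the second is immediate:

$$Pr_\theta^\sigma-1\le-\tau H^2(\theta),\qquad P(\sqrt{r_\theta}-1)^2\le H^2(\theta).\tag{9}$$

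Set $A=(48C/\tau)^{1/(1-\sigma)}\ge4C$ and split

$$r_\theta^\sigma-1=f_\theta+[r_\theta^\sigma-A^\sigma]_+,\qquad f_\theta=\min(r_\theta,A)^\sigma-1.$$

*The bounded part.* We have $|f_\theta|\le A$ and $|f_\theta|\le2\sqrt A\,|\sqrt{r_\theta}-1|$. So (9) gives $Pf_\theta\le-\tau H^2$ and $Pf_\theta^2\le4AH^2$.

Put $\gamma=\tau/(32A)$ and $g_\theta=f_\theta+2\gamma f_\theta^2$. Then $g_\theta^2\le2f_\theta^2$, and hence

$$P_mf_\theta\le P_mg_\theta-\gamma P_mg_\theta^2,\qquad Pg_\theta+\gamma Pg_\theta^2\le Pf_\theta+4\gamma Pf_\theta^2\le-\frac\tau2H^2(\theta).$$

Let $U\ge0$ be the supremum in Lemma A.2 for the class $\{g_\theta\}\cup\{0\}$. The two inequalities give

$$P_mf_\theta\le U-\frac\tau2H^2(\theta).\tag{10}$$

Within a group of (8), at every sample point,

$$|g_\theta-g_{\theta'}|\le2|r_\theta-r_{\theta'}|^\sigma\le2(2C/L)^\sigma\eta^{-\sigma}.$$

Also $P\eta^{-\sigma}\le C$. With $L=\lceil(m/d)^{1/\sigma}\rceil$, Lemma A.2 therefore yields

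$$\mathbb EU\le K\frac dm\log\frac{em}d\le K\Big(\frac dm\Big)^{1-\sigma}.$$

*The tail.* For $\omega\ge A$ let $S_{\theta,\omega}=\{w_\theta>\omega\eta\}$. By Lemma A.1,

$$\{r_\theta>\omega\}\subseteq S_{\theta,\omega}\subseteq\{Cr_\theta>\omega\}\cap\{\eta<1/\omega\}.$$

Let $n_\omega$ be the number of examples with $\eta(y_i|x_i)<1/\omega$, so that $\mathbb En_\omega\le Cm/\omega$. The trace of $S_{\theta,\omega}$ on the sample is determined by $(C-1)n_\omega$ affine inequalities. By (7) there are at most $\sum_{j\le d}\binom{Cn_\omega}j\le(1+eCn_\omega/d)^d$ traces, even after the empty trace is added.

Apply Lemma A.2 to the indicators of these sets and the zero function, with offset $1/2$ and $\delta=0$. Together with Jensen's inequality, it shows that $V_\omega=\sup_\theta[P_m(S_{\theta,\omega})-3P(S_{\theta,\omega})]_+$ satisfies

$$\mathbb EV_\omega\le\frac{4d}m\log\Big(1+\frac{eC^2m}{\omega d}\Big).$$

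Put $V=\int_A^\infty\sigma\omega^{\sigma-1}V_\omega\,d\omega$. A change of variable gives

$$\mathbb EV\le\frac{4d}m\Big(\frac{eC^2m}d\Big)^\sigma\int_0^\infty\sigma\omega^{\sigma-1}\log(1+1/\omega)\,d\omega\le K\Big(\frac dm\Big)^{1-\sigma},$$

where the integral is finite because $0<\sigma<1$. Moreover,

$$P_m[r_\theta^\sigma-A^\sigma]_+=\int_A^\infty\sigma\omega^{\sigma-1}P_m(r_\theta>\omega)\,d\omega\le V+3A^{\sigma-1}P[Cr_\theta-A]_+.$$

Since $A\ge4C$, we have $[Cr-A]_+\le Cr\,\mathbf 1\{r\ge4\}\le4C(\sqrt r-1)^2$. By (9) and the choice of $A$, the last term above is at most $12CA^{\sigma-1}H^2=\tau H^2/4$. Adding (10) gives $W_\sigma\le U+V$. ∎

## Appendix B. Proof of Theorem 3.4

**Proof** Let $\Delta_\theta(x)=\|p_\theta(\cdot|x)-\eta(\cdot|x)\|_1\le2$ and

$$F_\theta=1-r_\theta+p_\theta\,\Delta_\theta^2.$$

By the Cauchy–Schwarz inequality, $\sum_jp_j^2/\eta_j-1\ge\Delta_\theta^2$. Also $\sum_jp_j^2\le1$. So (3) with $s=1$ gives $P_mF_\theta\le0$ for all $\theta\in\mathcal S_m$. On the other hand $Pr_\theta=1$, so

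$$PF_\theta\ge\mathbb E_x[\eta_{\min}\Delta_\theta^2],\qquad\eta_{\min}(x):=\min_j\eta(j|x)>0.$$

We use the following uniform law (van der Vaart and Wellner, 1996, Theorem 2.4.3). Suppose that a pointwise measurable class has an integrable envelope $\bar F$. Suppose also that, for all $T,\delta>0$, the class multiplied by $\mathbf 1\{\bar F\le T\}$ has $L_1(P_m)$ covering number $e^{o(m)}$ at radius $\delta$. Then $\sup|P_mF-PF|\to0$ almost surely.

Our class is continuous in $\theta$, hence pointwise measurable. The envelope $\bar F=5+1/\eta$ has mean $5+C$. Further,

$$|F_\theta-F_{\theta'}|\le(8+1/\eta)\,\|p_\theta-p_{\theta'}\|_1,$$

so by (8) the truncated covering numbers are polynomial in $m$. It follows that $\sup_{\theta\in\mathcal S_m}\mathbb E_x[\eta_{\min}\Delta_\theta^2]\to0$ almost surely.

Finally, for every $\epsilon>0$,

$$H^4(\theta)\le\mathbb E_x\Delta_\theta^2\le\epsilon^{-1}\mathbb E_x[\eta_{\min}\Delta_\theta^2]+4\Pr(\eta_{\min}<\epsilon).$$

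Let $m\to\infty$ and then $\epsilon\to0$. ∎

## Appendix C. Proof of Theorem 4.1

**The binary loss.** Write the loss as $l(u)=-\log\psi(u)$, where $u=y\langle x,\theta\rangle$. By (1),

$$\psi(-u)=1-\psi(u),\qquad su=\psi(-u)^{-s}-\psi(u)^{-s}.\tag{11}$$

Differentiating gives

$$-l'(u)=\frac{\psi(u)^s\,\psi(-u)^t}{\psi(u)^t+\psi(-u)^t}\in(0,1).$$

In particular $l'(0)=-2^{-t}$. Since $\psi''(0)=0$ by symmetry, $l''(0)=l'(0)^2=4^{-t}$. For $u>0$ we have $\psi(u)\ge1/2$ and $\psi(-u)\le(su)^{-1/s}$, so

$$l(u)\le2(su)^{-1/s},\qquad|l'(u)|\le2(su)^{-1-1/s}.\tag{12}$$

**Near and far examples.** Work in $\mathbb R^{k+1}$ with $k\ge3$. Write $\theta=(\alpha,\beta)\in\mathbb R\times\mathbb R^k$, and let $\theta^*=(1,0)$.

- A *near* input is $hz$, where $0<h\le1$ and $z$ is uniform on the unit sphere of $\mathbb R^{k+1}$.
- A *far* input is $M(1,v)$, where $v$ is uniform on the unit sphere of $\mathbb R^k$.

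Labels follow the model. A far example is *flipped* if its label is $-1$. This has probability $\psi(-M)$ and is independent of $v$. We need three facts, whose constants depend only on $t$ and $k$.

**(F1)** For a unit vector $v_0$, the variable $\delta=1-\langle v,v_0\rangle$ has density proportional to $(\delta(2-\delta))^{(k-3)/2}$. Hence $\Pr(\delta\le\epsilon)\le K\epsilon^{(k-1)/2}$.

**(F2)** If $\langle\theta,(1,v_0)\rangle<0$ for a unit vector $v_0$, then the excess error of $\theta$ on near inputs is at least $ch$.

Indeed $\alpha<\|\beta\|$, so $\theta$ makes an angle of at least $\pi/4$ with $\theta^*$. The two classifiers thus disagree with probability at least $1/4$. A disagreement costs $|2\psi(hz_1)-1|\ge ch|z_1|$, and $|z_1|$ exceeds a positive constant outside an event of probability $1/8$.

**(F3)** Except with probability $Ke^{-cN}$, the total loss of $N$ near examples tends to infinity as $\|\theta\|\to\infty$.

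Indeed, both labels have probability at least $\psi(-1)$. So, except with the stated probability, each signed coordinate vector is within distance $1/(2\sqrt{k+1})$ of some $y_iz_i$. Then every $\theta$ gives some example a margin of at most $-h\|\theta\|/(2\sqrt{k+1})$.

**One block.** Let $k$ be the smallest integer with $(k-1)/2>\max(1,1/s)$, so that $k\ge4$. Fix $\kappa\in(0,1]$ such that $|l''(u)-4^{-t}|\le4^{-t}/10$ whenever $|u|\le2\sqrt\kappa$. For a large real number $n$, define $M$ and $h$ by

$$\psi(-M)=1/n,\qquad h^2=\kappa\min(1,M/n).\tag{13}$$

By (11), $M\asymp n^s$.

**Lemma C.1** *There are $c_0,n_0>0$ such that the following holds for $n\ge n_0$ and integers $N_1,N_2\in[n/2,2n]$. With probability at least $c_0$, the total loss $F$ of $N_1$ near and $N_2$ far examples has a local minimum $\hat\theta$ with $\langle\hat\theta,(1,v_0)\rangle<0$ for some unit vector $v_0$.*

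**Proof** The probability that exactly one far example is flipped is $(N_2/n)(1-1/n)^{N_2-1}\ge c$. Condition on this event and on the direction $v_0$ of the flipped example. The other directions $v_i$ remain independent and uniform. Put

$$\delta_i=1-\langle v_i,v_0\rangle,\qquad e_\pm=(1,\pm v_0).$$

The vectors $e_+$ and $e_-$ are orthogonal.

*Step 1: a tangent parameter.* Let $B$ be the total loss of the near examples, $b=\mathbb EB$, and $\mu=4^{-t}N_1h^2/(k+1)$. Then

$$\mu\asymp n^{\min(1,s)},\qquad\mu\le2^{-t}M/5.\tag{14}$$

On the ball $\|\theta\|\le2$ we have $0.9\mu I\preceq\nabla^2b\preceq1.1\mu I$. Also $\nabla b(\theta^*)=0$, because the labels follow the model. For $0\le\rho\le1$ we have $\|\rho e_--\theta^*\|\le1$, and so

$$\|\nabla b(\rho e_-)-\mu(\rho e_--\theta^*)\|\le\mu/10.\tag{15}$$

Thus $\langle\nabla b(\rho e_-),e_-\rangle$ is within $0.15\mu$ of $\mu(2\rho-1)$, and it vanishes at some $\rho\in(0.4,0.6)$. Let $\bar\theta=\rho e_-$ for this $\rho$.

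The function $b$ is invariant under orthogonal transformations of $\beta$. Hence $\nabla b(\bar\theta)$ lies in the span of $e_+$ and $e_-$. It is orthogonal to $e_-$, and by (15) its inner product with $e_+$ is within $0.15\mu$ of $-\mu$. Therefore

$$\nabla b(\bar\theta)=-\nu e_+,\qquad0<\nu<\mu.\tag{16}$$

*Step 2: a typical sample.* There is a constant $K_1$ such that, for each fixed $T$ and all large $n$, the following hold together with probability at least $1/2$:

1. $\frac\mu2I\preceq\nabla^2B\preceq2\mu I$ on the ball $\|\theta\|\le2$.
2. $\|\nabla B(\bar\theta)-\nabla b(\bar\theta)\|\le K_1\sqrt\mu$.
3. $\sum_i\delta_i^{-1/s}\le K_1n$.
4. $\min_i\delta_i\ge T/\mu$.

Item 1 has probability tending to one, by the choice of $\kappa$ and the law of large numbers for $\sum z_iz_i^\top$. The vector in item 2 has second moment at most $N_1h^2=O(\mu)$, and $\mathbb E\delta_i^{-1/s}<\infty$ by (F1). So Markov's inequality gives a $K_1$ for which items 2 and 3 each fail with probability at most $1/8$. Item 4 fails with probability at most $Kn(T/\mu)^{(k-1)/2}$, which tends to zero by (14) and the choice of $k$.

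Assume items 1–4. By (12), there is a constant $K_2$, independent of $T$, with the following property. Whenever the margins $u_i$ of all unflipped far examples satisfy $u_i\ge M\delta_i/5$,

$$\sum_il(u_i)\le K_2,\qquad\sum_i|l'(u_i)|\le K_2/T.\tag{17}$$

Here we used $M^{1/s}\asymp n$ and $M\delta_i\ge\mu\delta_i\ge T$.

*Step 3: a constrained minimizer.* Let $\hat\theta$ minimize $F$ on the compact set

$$\mathcal U=\{\theta:\|\theta\|\le2,\ \langle\theta,e_+\rangle\le0\},$$

and put $\Delta=\hat\theta-\bar\theta$. At $\bar\theta\in\mathcal U$ the flipped example has margin zero, and the other far examples have margins $\rho M\delta_i$. So (17) gives

$$B(\hat\theta)\le F(\hat\theta)\le F(\bar\theta)\le B(\bar\theta)+\log2+K_2.$$

By (16), $\langle\nabla b(\bar\theta),\Delta\rangle=-\nu\langle e_+,\hat\theta\rangle\ge0$. Items 1 and 2 then imply

$$\frac\mu4\|\Delta\|^2-K_1\sqrt\mu\,\|\Delta\|\le\log2+K_2.$$

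Hence $\|\Delta\|\le K_3/\sqrt\mu$, with $K_3$ independent of $T$. In particular $\|\hat\theta\|<2$ for large $n$.

*Step 4: the constraint is not active.* Fix $T=\max(50K_3^2,\,2^{t+1}K_2)$, and suppose that $\langle\hat\theta,e_+\rangle=0$. Then $\langle\Delta,e_+\rangle=0$, so

$$|\langle\Delta,(1,v_i)\rangle|=|\langle\Delta,(0,v_i-v_0)\rangle|\le\|\Delta\|\sqrt{2\delta_i}\le K_3\sqrt{2/T}\;\delta_i\le\delta_i/5.$$

Since $\rho>0.4$, the bounds (17) apply at $\hat\theta$. By (16) and items 1 and 2, for large $n$,

$$\partial_\alpha B(\hat\theta)\ge-\mu-(K_1+2K_3)\sqrt\mu\ge-2\mu.$$

The flipped example contributes $-Ml'(0)=2^{-t}M$ to $\partial_\alpha F$. Using (14),

$$\partial_\alpha F(\hat\theta)\ge2^{-t}M-\frac{MK_2}T-2\mu\ge2^{-t}M\Big(1-\frac12-\frac25\Big)>0.$$

A small decrease of $\alpha$ stays in $\mathcal U$ and lowers $F$, which is a contradiction. So $\hat\theta$ is an interior point of $\mathcal U$, and hence a local minimum of $F$. ∎

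**Proof of Theorem 4.1** Take $d_0=k+1$. Form $D=\lfloor d/(k+1)\rfloor$ disjoint blocks of $k+1$ coordinates, and leave any remaining coordinates unused. The true parameter is $(1,0)$ in each block. Put $n=m/(2D)\asymp m/d$, and define $M$ and $h$ by (13). To draw an input, choose a block uniformly, and then draw a near or a far input in that block with equal probability.

By the Chernoff bound, all $2D$ counts of near and far examples lie in $[n/2,2n]$, except with probability $4De^{-n/8}$. Condition on such counts. The conclusion of Lemma C.1 holds in an expected fraction of at least $c_0$ of the blocks. So it holds in a fraction of at least $c_0/2$ with probability at least $c_0/2$.

By (F3), the loss of every block attains its global minimum, except with probability $KDe^{-cn}$. If $m\ge Kd\log d$ with $K$ large enough, then $n\ge n_0$ and all these events occur together with probability at least $c_0/4$.

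The empirical risk is a sum of functions of separate blocks. Take the local minimum of Lemma C.1 in each block where it exists, and a global minimum in every other block. The result is a local minimum $\hat\theta$ of $R_{\rm emp}$. By (F2) and (13),

$$\mathcal E(\hat\theta)\ge ch\asymp\min\big(1,n^{(t-2)/2}\big).$$

Since $n\asymp m/d$, this is the claimed bound. ∎

## Appendix D. Proof of Theorem 4.2

**Proof** Here $s>1$. Choose $k\ge3$ and $\gamma$ with $2/(k-1)<\gamma<s-1$, and use the near and far examples of Appendix C in dimension $d=k+1$.

For $j\ge1$ let $m_j=2^{(j+2)!}$, and define $M_j$ by $2^{-j-1}\psi(-M_j)=1/m_j$. The sequence $M_j$ is increasing, and by (11),

$$M_j=m_j^{s-o(1)},\qquad M_{j-1}=m_j^{o(1)}.$$

An input is near, with $h=1$, with probability $1/2$. It is far, at scale $M_j$, with probability $2^{-j-1}$.

Take $m=m_j$ and $\delta=m^{-\gamma}$, and let $j\to\infty$. The number of flipped examples at scale $M_j$ is binomial with parameters $m$ and $1/m$. So it equals one with probability tending to $1/e$. Let $v_0$ be the direction of that example. At a cost of $o(1)$ in probability, we may also assume the following:

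- No example at a larger scale is flipped. The expected number of such examples is $m_j\sum_{i>j}1/m_i\to0$.
- Every other far example has $1-\langle v_i,v_0\rangle\ge\delta$. By (F1), this fails with probability at most $Km\delta^{(k-1)/2}\to0$.
- The total loss $F=mR_{\rm emp}$ tends to infinity with $\|\theta\|$. This follows from (F3).

Let $\hat\theta$ minimize $F$ on the half-space $\langle\theta,(1,v_0)\rangle\le0$, and suppose that it lies on the boundary. The direction $g=(1-\delta,-v_0)$ satisfies

$$\langle g,(1,v_0)\rangle=-\delta,\qquad0\le\langle g,(1,v_i)\rangle\le2,\qquad\|g\|\le2.$$

So $g$ points into the half-space. Consider the derivative of $F$ along $g$. The flipped example at scale $M_j$ contributes $-2^{-t}M_j\delta$. Unflipped far examples contribute at most zero. Each other flipped example contributes at most $2M_{j-1}$, and each near example at most $2$. Since $s-\gamma>1$,

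$$\langle\nabla F(\hat\theta),g\rangle\le-m^{s-\gamma-o(1)}+m^{1+o(1)}<0$$

for large $j$, which contradicts minimality.

Thus $\hat\theta$ lies in the open half-space and is a local minimum of $R_{\rm emp}$. By (F2), $\mathcal E(\hat\theta)\ge c$. ∎
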